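# Inference over Permutations Is Tractable for Two Teams and Hard with One Referee

Claude

*Autonomous unpublished manuscript*

**Abstract**

Identity management asks for the posterior over $n!$ assignments of identities to tracks, given a log of mixing events and appearance readings. We determine how many appearance classes can be handled in polynomial time. For two classes, or *teams*, we give a randomized algorithm that samples the posterior to within $\varepsilon$ in total variation, in time polynomial in $1/\varepsilon$ and the length of the log. It allows arbitrary pairwise mixing events, arbitrary team readings of single tracks, and readings of merged groups that are log-concave in the team count. On data generated by the model, an online version needs no annealing. One person of a third appearance makes posterior marginals NP-hard to approximate. If one-way functions exist, this hardness persists on data generated by the model, provided that events may be scheduled in response to earlier readings.

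**Keywords:** Identity Management; Permutations; Approximate Inference; Lorentzian Polynomials; Computational Complexity

## 1 Introduction

Uncertainty over permutations appears whenever a system follows many similar objects. Consider a camera watching a football match. When players run together, the tracker loses confidence about who came out on which track. Shirt colors restore some of that confidence, but a single reading can have consequences for tracks far away and for encounters long past. Combining all of this evidence is the *identity management problem* (Shin et al., 2003).

The exact filter stores $n!$ numbers. (Kondor et al., 2007) and (Huang et al., 2008) replace them by low-order Fourier coefficients. As (Huang et al., 2008) explain, the truncated update is exact for mixing, but conditioning introduces errors that can spread to every retained coefficient. Their work leaves a basic question open: for which sensors can the posterior be approximated in polynomial time, whatever the sequence of encounters?

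In this paper we answer the question for color sensors. What matters is the number of classes that the sensor can tell apart.

- With two classes, the full posterior over permutations can be sampled approximately in polynomial time. No assumption is needed on the mixing rate, the noise level or the geometry.
- With three classes, approximating a single marginal is NP-hard, even if the third class contains one person.
- Under one-way functions, the three-class problem is also hard on typical data, for a schedule that reacts to its readings.

Our algorithm rests on the observation that a two-team log defines a Lorentzian polynomial. We combine this with a splitting argument from approximate counting, whose origin is discussed in Section 7. For hardness, we show that the third person lets the posterior hold many copies of a hidden bit.

## 2 Filtering with team observations

Suppose that Alice and Bob wear red and Cathy wears blue, and that they start on Tracks 1, 2 and 3. Tracks 2 and 3 mix, then Tracks 1 and 2 mix, and then Track 2 is seen to be blue. Although the sensor cannot tell Alice from Bob, we can conclude that Alice is on Track 1 and Bob is on Track 3.

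In general, $\sigma^{(t)}\in S_n$ assigns $n\ge2$ identities to tracks, and $\sigma^{(0)}$ is known. Every identity has a known color. There are two kinds of events.

1. A *mixing event* $(i,j,p)$ swaps the occupants of tracks $i$ and $j$ with probability $p$.
2. A *merge* of $r\ge1$ tracks permutes their occupants uniformly. It reports a reading whose law depends only on the colors present.

With two colors, write $\varphi(k)$ for the probability of the reported reading given $k$ red occupants. We always assume that $\varphi$ is *log-concave*: its support is an interval and $\varphi(k)^2\ge\varphi(k-1)\varphi(k+1)$. For $r=1$ this is no restriction, and we recover the color observations of (Huang et al., 2008, Section 8.2). Exact counts are allowed. So is $\varphi\equiv1$, which can be used to start from a uniform prior.

A *log* lists the initial assignment, the events and their likelihoods, with all numbers rational. Its *evidence* $Z$ is the probability of its readings. We say that a log is *generated by the model* if the swaps and readings are drawn with their stated probabilities, while a *scheduler* chooses each event as a function of the earlier readings. A fixed schedule is a special case.

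**Example 1.** Take a square 0/1 matrix $A$ with no zero row or column, and with row sums $d_i$. Use one track for each nonzero entry, with one red occupant in each row. Merge each row, and then merge each column with the exact reading "one red". Then $Z=\operatorname{per}(A)/\prod_i d_i$. Computing the evidence exactly is therefore #P-hard with two teams (Valiant, 1979).

We can now state our results.

**Theorem 2 (Two teams).** *There is a randomized algorithm that takes $\varepsilon\in(0,1)$ and a two-color log of $\ell$ bits with log-concave likelihoods and $Z>0$. It runs in time $\operatorname{poly}(\ell,1/\varepsilon)$ and returns:*

1. *a trajectory $(\sigma^{(t)})_t$ whose law is within $\varepsilon$ of the posterior in total variation;*
2. *a number that lies in $[(1-\varepsilon)Z,(1+\varepsilon)Z]$ with probability at least $1-\varepsilon$.*

By averaging samples, we can estimate any marginal probability, of any order, to additive error $\varepsilon$. The same holds for the entries of the Fourier coefficients kept by a bandlimited filter. These estimates come from a distribution on $S_n$, so they need no projection to the marginal polytope.

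**Theorem 3 (Online filtering).** *Let a two-color log with log-concave likelihoods be generated by the model under any scheduler, with at most $T$ events and at most $q$ possible readings per event. The filter of Section 5.1 stores the log and one sampled history, and makes $\operatorname{poly}(n,T,q,1/\varepsilon)$ local moves per event. At every time, the expected total variation distance between the law of its sample and the posterior is at most $\varepsilon$.*

**Theorem 4 (One referee).** *Let one identity be green and all others red or blue. Fix a single-track sensor with finitely many readings and rational probabilities, whose laws for the three colors are distinct. Allow only this sensor and mixing events with $p=1/2$.*

1. *Fix $\varepsilon\in(0,1/2)$. Given a track and a log with $Z>0$, it is NP-hard to distinguish whether the posterior probability that the track ends red is at least $1-\varepsilon$ or at most $\varepsilon$.*
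2. *Suppose that one-way functions exist. Then there is a polynomial-time scheduler that, given $N$, uses $\operatorname{poly}(N)$ tracks and events and finally names a track. On logs generated by the model, the exact filter predicts the color of that track with probability $1-o(1)$. Every randomized polynomial-time algorithm succeeds with probability at most $1/2+o(1)$.*

## 3 Logs as polynomials

### 3.1 Lorentzian polynomials

The *Lorentzian polynomials* form a class of homogeneous polynomials with nonnegative coefficients, in which we include zero. We use only the following facts. Write $e_k$ for the $k$th elementary symmetric polynomial.

**Proposition 5** (Brändén & Huh, 2020, Sections 2 and 3)**.**

1. *A quadratic form with nonnegative coefficients is Lorentzian if and only if its matrix has at most one positive eigenvalue.*
2. *If $\varphi$ is log-concave, then $\sum_k\varphi(k)\binom rk x^ky^{r-k}$ is Lorentzian.*
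3. *The class is closed under products, nonnegative linear substitutions, derivatives in nonnegative directions, and taking the multi-affine part.*
4. *The class is closed under polarization. This replaces each power $x^k$ of a variable of degree at most $r$ by $e_k(x_1,\dots,x_r)/\binom rk$.*

### 3.2 The polynomial of a two-team log

Cut each track at the events in which it takes part. Call the pieces *wires*, and number them $1,\dots,m$. Thus $m$ is $n$ plus the sum of the numbers of tracks in the events. The earlier end of a wire is its *tail* and the later end is its *head*.

Give wire $j$ two *elements* $x_j,y_j$, which also serve as variables. A set $S$ of elements colors the two ends separately: the tail of $j$ is red when $x_j\in S$, and the head is blue when $y_j\in S$. We call $S$ *consistent* if it contains exactly one element of every wire. Consistent sets are the same as colorings of the wires.

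Let $F=\sum_S f(S)\prod_{z\in S}z$ be the product of the following factors.

- The start of a track with first wire $c$ contributes $x_c$ if its occupant is red, and $1$ otherwise.
- A mixing event with incoming and outgoing wires $a,c$ on one track and $b,d$ on the other contributes
$$y_ay_b+x_cx_d+(1-p)(y_bx_c+y_ax_d)+p(y_bx_d+y_ax_c).\tag{3.1}$$
- A merge contributes $\sum_k\varphi(k)\binom rk^{-1}e_k(x_{\rm out})\,e_{r-k}(y_{\rm in})$.
- The end of the log contributes $e_{n_B}(y_{\rm last})$, where $n_B$ is the number of blue identities.

**Proposition 6.** *$F$ is multi-affine and Lorentzian of degree $m$. For consistent $S$, the coefficient $f(S)$ is the joint probability of the coloring $S$ and the readings.*

*Proof.* Each variable occurs in at most one factor, and the degrees add up to $m$. The coefficients of an event's factor give the probability of its outgoing colors and reading, given its incoming colors. This proves the formula for $f(S)$.

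The Hessian of (3.1) has eigenvalues $2$, $0$, $-2p$ and $-2(1-p)$. A merge factor is the polarization of the polynomial in Proposition 5(2). The last factor is a polarization of $y^{n_B}$. Every factor is therefore Lorentzian, and so is the product. □

The posterior on colorings is $\nu(S)=f(S)/Z$ for consistent $S$. It suffices to sample from $\nu$. Indeed, given the coloring, the events are independent and easy to sample:

- A mixing event between different colors is determined.
- A mixing event between equal colors swaps with probability $p$.
- A merge is a uniform color-preserving bijection from its incoming to its outgoing wires.

### 3.3 Defects

To move between colorings, we allow a limited inconsistency.

**Definition 7.** A set is a *defect of type $(i,j)$* if it contains neither element of wire $i$, both elements of wire $j$, and one element of every other wire. Let $Z_{ij}$ be the total $f$-weight of such sets, and put
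$$\rho_{ij}=Z_{ij}/Z,\qquad \Delta=\sum_{i\ne j}\rho_{ij}.$$

In such a defect, blue turns to red along wire $i$ and red turns to blue along wire $j$. The next lemma and all of Section 4 apply to any multi-affine Lorentzian $F$ of degree $m$ whose consistent sets have total weight $Z>0$.

**Lemma 8.** *For distinct $i,j,k$, we have $\rho_{ij}\rho_{ji}\le1/4$ and $\rho_{ij}\rho_{jk}\le\rho_{ik}$.*

*Proof.* To *sum out* a wire, apply $\partial_x+\partial_y$ in its two variables and then set them to zero. This preserves the Lorentzian class.

Sum out all wires but $i,j$, and substitute $x_i=y_i=u$ and $x_j=y_j=v$. We obtain $Z_{ji}u^2+Zuv+Z_{ij}v^2$, so $4Z_{ij}Z_{ji}\le Z^2$.

Now also keep wire $k$, substitute $x_k=y_k=w$, and differentiate in $w$. The result is
$$Z_{ji}u^2+Zuv+Z_{ij}v^2+2Z_{jk}uw+2Z_{ik}vw.$$
Its Hessian has exactly one positive eigenvalue, so its determinant
$$8\left(ZZ_{ik}Z_{jk}-Z_{ij}Z_{jk}^2-Z_{ji}Z_{ik}^2\right)$$
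is nonnegative. This gives the second claim when $Z_{jk}>0$. The claim is trivial otherwise. □

## 4 Inference by exchange moves

Let $\Omega$ consist of the consistent sets and the defects, and let $\pi=f/(Z(1+\Delta))$ on $\Omega$. The *exchange walk* stays in place with probability $1/2$. Otherwise it proposes to replace a uniform element of its state $S$ by a uniform element outside $S$. It accepts the resulting $S'$ with probability $\min\{1,f(S')/f(S)\}$ if $S'\in\Omega$, and rejects it otherwise.

On the support of $\pi$, the transition operator $P$ is reversible and has spectrum in $[0,1]$. Its Dirichlet form is
$$\langle g,(I-P)g\rangle_\pi=\frac{D(g)}{2m^2Z(1+\Delta)},\qquad D(g)=\sum_{\{S,S'\}}\min\{f(S),f(S')\}\,(g(S)-g(S'))^2,\tag{4.1}$$
where the sum runs over pairs in $\Omega$ that differ by one exchange.

### 4.1 Comparing two conditional means

A *selection* on a set $K$ of wires is a set $V$ with one element from each of them. We write $\overline V$ for their remaining elements, and $U+s$ for $U\cup\{s\}$. If $U$ has no element from the wires in $K$, define
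$$W(U;K)=\sum_{V\text{ a selection on }K}f(U\cup V).$$

**Lemma 9.** *Let $R$ be a set of elements, and let $a,b\notin R$ be distinct elements. Let $K$ be a set of $m-1-|R|$ wires that have no element in $R+a+b$. Suppose that $W_a=W(R+a;K)$ and $W_b=W(R+b;K)$ are positive. For a real function $g$ on $m$-element sets, let $g_a,g_b$ be its $f$-weighted means over the sets in these two sums. Then*
$$(g_a-g_b)^2\le\frac{W_a+W_b+2\sum_{j\in K}W(R+a+b;K\setminus\{j\})}{W_aW_b}\;D_R.\tag{4.2}$$
*Here $D_R$ is the sum of the terms $\min\{f(S),f(S')\}(g(S)-g(S'))^2$ over unordered pairs $S=R\cup V+s$, $S'=R\cup V+s'$, where $V$ is a selection on $K$ and $s,s'\in\{a,b\}\cup\overline V$.*

*Proof.* We may assume that every $m$-element set has positive weight. Otherwise, add $\eta$ times the sum of all variables to each variable, take the multi-affine part, and let $\eta\downarrow0$ in the resulting inequality.

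Number the wires of $K$ as $1,\dots,r$, and write $K_d=\{d+1,\dots,r\}$. A *node of depth $d$* is a selection $V$ on the first $d$ wires. Put
$$C_V=\{a,b\}\cup\overline V,\qquad W_V(s)=W(R\cup V+s;K_d)\quad(s\in C_V).$$
We will construct functions $h_V:C_V\to\mathbb R$ satisfying
$$\sum_{s\in C_V}h_V(s)W_V(s)=0.\tag{4.3}$$

*Construction.* At the root, set $h(a)=1/W_a$ and $h(b)=-1/W_b$. At a node $V$, let $x,y$ be the elements of the next wire. Put
$$w_V=W_{V+x}(y)=W_{V+y}(x),\qquad J_V=\sum_{s\in C_V}h_V(s)W_{V+x}(s).$$
Both children keep the values of $h_V$ on $C_V$. Their new values are
$$h_{V+x}(y)=-J_V/w_V,\qquad h_{V+y}(x)=J_V/w_V.$$
Since $W_V(s)=W_{V+x}(s)+W_{V+y}(s)$ on $C_V$, both children satisfy (4.3).

Consider the signed measure that, for each node $V$ of a given depth and each $s\in C_V$, puts mass $h_V(s)f(S)$ on every set $S$ counted by $W_V(s)$. It does not depend on the depth, because the two new values multiply the same sets and have opposite signs. Integrating $g$ at the root and at the leaves gives
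$$g_a-g_b=\sum_{V\text{ a leaf}}\ \sum_{s\in C_V}h_V(s)\,f(R\cup V+s)\,g(R\cup V+s).$$
By (4.3), within each leaf we may subtract the value of $g$ at its heaviest set. Cauchy–Schwarz then gives $(g_a-g_b)^2\le E\,D_R$, where
$$E=\sum_{V\text{ a leaf}}\sum_s h_V(s)^2W_V(s)=\frac1{W_a}+\frac1{W_b}+\sum_{V\text{ not a leaf}}\frac{2J_V^2}{w_V}.\tag{4.4}$$

*Bounding the last sum.* For $V$ of depth $d<j$, define the following sum over ordered pairs:
$$\Psi_j(V)=\sum_{s\ne t\in C_V}h_V(s)h_V(t)\,W(R\cup V+s+t;K_d\setminus\{j\}).$$
If $d+1<j$, then $\Psi_j(V)=\Psi_j(V+x)+\Psi_j(V+y)$. Terms with two old elements split between the children, and terms with one new element cancel. Hence
$$\sum_{V\text{ of depth }j-1}\Psi_j(V)=\Psi_j(\emptyset)=-\frac{2W(R+a+b;K\setminus\{j\})}{W_aW_b}.\tag{4.5}$$

Fix $V$ of depth $j-1$, and let $x,y$ be the elements of wire $j$. On $C_V\cup\{x,y\}$, define a symmetric matrix $B$ with zero diagonal by
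$$B_{st}=W(R\cup V+s+t;K_j).$$
This is the Hessian obtained from $F$ by differentiating in $R\cup V$, summing out $K_j$, and setting all variables outside $C_V\cup\{x,y\}$ to zero. So $B$ has at most one positive eigenvalue.

Extend $h=h_V$ by zero, and let $\mathbf 1_x,\mathbf 1_y$ be coordinate vectors. Then
$$B(h,h)=\Psi_j(V),\quad B(h,\mathbf 1_x)=J_V,\quad B(h,\mathbf 1_y)=-J_V,\quad B(\mathbf 1_x,\mathbf 1_y)=w_V.$$
The vector $z=h+(J_V/w_V)(\mathbf 1_x-\mathbf 1_y)$ is $B$-orthogonal to $\mathbf 1_x+\mathbf 1_y$, on which $B$ is positive. Therefore
$$0\ge B(z,z)=\Psi_j(V)+2J_V^2/w_V.$$
Substituting this inequality and (4.5) into (4.4) proves (4.2). □

### 4.2 Convergence of the walk

We never need to distinguish two defects of the same type, and the next estimate takes advantage of this.

**Proposition 10.** *Let $\psi:\Omega\to[0,1]$ be constant on each defect type. Suppose that $0\le g\le1+\Delta$ and $\pi(g)\le1$. Then, for $\tau\ge1$,*
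$$\left|\langle\psi,P^\tau g\rangle_\pi-\pi(\psi)\pi(g)\right|\le\frac{10m^2(1+\Delta)^{3/2}}{\sqrt\tau}.\tag{4.6}$$

*Proof.* Scale $f$ so that $Z=1$. Let $u$ be any function on $\Omega$, and put $M=\sqrt{(1+2\Delta)D(u)}$.

*Consistent sets.* Reveal a sample from $\nu$ one wire at a time. Let $a,b$ be the elements of wire $i$, let $R$ range over selections on the earlier wires, and let $K$ be the set of later wires. The $i$th increment of the conditional mean of $u$ has expected absolute value
$$\sum_R\frac{2W_aW_b}{W_a+W_b}\,|u_a-u_b|,$$
where terms with $W_aW_b=0$ are omitted.

Apply Lemma 9, then $2\sqrt{W_aW_b}\le W_a+W_b$, and then Cauchy–Schwarz. The pairs in $D_R$ lie in $\Omega$, and different $R$ use different pairs. The numerators in (4.2) add up to at most $1+2\Delta$. The displayed sum is thus at most $M$, and
$$\nu(|u-\nu(u)|)\le mM.\tag{4.7}$$

*Defects.* Suppose that $Z_{ij}>0$, and let $u_{ij}$ be the weighted mean of $u$ on type $(i,j)$. Choose an element $b$ of wire $i$ and an element $c$ of wire $j$ with $\nu(b,c\in S)\ge1/4$. Let $a$ be the other element of wire $j$.

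Apply Lemma 9 with $R=\{c\}$ and with $K$ consisting of all wires but $i,j$. The sets in $D_R$ are consistent or of a type $(i,k)$. Moreover,
$$W_a=Z_{ij},\qquad \tfrac14\le W_b\le1,\qquad W(R+a+b;K\setminus\{k\})\le Z_{kj}.$$
Hence $|u_{ij}-u_b|\le2M/\sqrt{Z_{ij}}$. By (4.7), we also have $|u_b-\nu(u)|\le4mM$. Since $\sum\sqrt{Z_{ij}}\le m\sqrt\Delta$,
$$\sum_{i\ne j}Z_{ij}\,|u_{ij}-\nu(u)|\le mM(2\sqrt\Delta+4\Delta).\tag{4.8}$$

*Conclusion.* The function $\psi-\pi(\psi)$ has mean zero, is bounded by $1$ in absolute value, and is constant on defect types. Add (4.7) and (4.8), divide by $1+\Delta$, and use (4.1). This gives
$$|\langle\psi-\pi(\psi),u\rangle_\pi|\le5mM\le10m^2(1+\Delta)\sqrt{\langle u,(I-P)u\rangle_\pi}.$$
Take $u=P^\tau g$. Since $x^{2\tau}(1-x)\le1/\tau$ on $[0,1]$, the quantity under the root is at most $\pi(g^2)/\tau\le(1+\Delta)/\tau$. □

### 4.3 Exchange conditioning

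We can now apply Bayes' rule to a single sample. Let $\chi$ be a likelihood function on consistent sets with values in $[0,1]$.

> **Algorithm 1: ExchangeConditioning**
>
> **input:** a consistent set $S$, weights $f$, likelihood $\chi$, integers $\tau,L$
>
> **repeat $L$ times:**
> 1. Update $S$ by $\tau$ steps of the exchange walk for $f$.
> 2. If $S$ is consistent, **return** $S$ with probability $\chi(S)$.
>
> **return** failure

**Proposition 11.** *Suppose that $\Delta\le\Delta_0$ and $\nu(\chi)\ge\gamma>0$. For suitable $\tau,L=\operatorname{poly}(m,1+\Delta_0,1/\gamma,1/\delta)$, Algorithm 1 maps a sample from $\nu$ to an output whose law is within $\delta$ of $\nu\chi/\nu(\chi)$ in total variation.*

*Proof.* Set $\chi=0$ on defects, and let $\xi$ be the right side of (4.6) with $\Delta_0$ in place of $\Delta$. Let $s_l$ be the probability of no return in the first $l$ rounds.

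The initial density with respect to $\pi$ is at most $1+\Delta$. Both $P$ and the removal of accepted mass preserve this bound. By Proposition 10, round $l+1$ therefore returns a member of a set $A$ with probability within $\xi$ of $s_l\,\pi(\chi\mathbf 1_A)$.

Taking $A$ to be all consistent sets gives
$$s_L\le(1-\pi(\chi))^L+L\xi,\qquad \Big|1-s_L-\pi(\chi)\sum_{l<L}s_l\Big|\le L\xi.$$
For any $A$, the probability of an output in $A$ is then within $(1-\pi(\chi))^L+3L\xi$ of $\pi(\chi\mathbf 1_A)/\pi(\chi)$. Since $\pi(\chi)\ge\gamma/(1+\Delta_0)$, we can choose $L$ and then $\tau$ to make this error at most $\delta$. □

If the input law is itself inexact, its total variation error adds to $\delta$. Errors thus accumulate only linearly over successive calls.

## 5 Approximate inference for two teams

It remains to keep $\Delta$ small. This happens automatically on typical data, and it can be arranged by rescaling on all other data.

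### 5.1 Logs generated by the model

The online filter keeps one coloring of the past. At each event it does three things.

1. It appends the event with $\varphi\equiv1$, and extends its coloring by simulating the event.
2. If there is a reading, it calls Algorithm 1 with $\chi$ equal to the probability of that reading.
3. It records the true $\varphi$ in the log.

*Proof of Theorem 3.* There are at most $m_0=n(T+1)$ wires, which we number in order of creation. Fix a time and wires $i\ne j$, and consider the log just after step 1. Its evidence $Z$ is the probability that this log occurs.

Consider also an altered process, run by the same scheduler, in which the color is reversed along wires $i$ and $j$. The weight $Z_{ij}$ is at most the probability of the log in the altered process. We set it to zero if either wire is absent. Summing over logs gives
$$\mathbb E[\rho_{ij}]=\sum_{\text{logs with }Z>0}Z_{ij}\le1.$$
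So $\Delta\le m_0^2/\delta$ except with probability $\delta$.

The number $\nu(\chi)$ is the predictive probability of the reading that occurs. It is at least $\delta/q$ except with probability $\delta$.

Both bounds therefore hold at all times with probability at least $1-2T\delta$. On those logs, Proposition 11 bounds the accumulated error by $T\delta$. Take $\delta=\varepsilon/(3T)$, and recover the identities as in Section 3.2. □

### 5.2 Arbitrary logs

For an arbitrary log, $\Delta$ may be large and the readings may be very unlikely. We introduce the readings gradually and rescale the wires as we go.

*Proof of Theorem 2.* Normalize each likelihood to have maximum $1$. This changes $Z$ by a known factor.

*Annealing.* With $\eta=1-1/m$, define
$$\varphi_s(k)=\max_j\varphi(j)\,\eta^{s|k-j|},\qquad s=0,1,\dots$$
Its logarithm is a max-plus convolution of concave sequences, so $\varphi_s$ is log-concave. Let $f_s$, $Z_s$ and $\nu_s$ be the weights, evidence and posterior for these likelihoods. Then $Z_0=1$, and $\nu_0$ is the prior, which we can simulate. The sizes of the merges add up to at most $m$, and $\eta^m\ge1/4$. Therefore
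$$f_s/4\le f_{s+1}\le f_s.\tag{5.1}$$

We also have $f\le f_s$ and $Z_s\le Z+m\eta^s$. Since $Z$ includes a positive product of local weights, $Z\ge2^{-O(\ell)}$. For some $s_*=O(m(\ell+\log(1/\varepsilon)))$, the relative error of $Z_{s_*}$ and the distance from $\nu_{s_*}$ to $\nu$ are thus both at most $\varepsilon/4$.

*Rescaling.* Multiply both variables of each wire $j$ by some $\lambda_j>0$. This preserves the Lorentzian property and the posterior, and it replaces $\rho_{ij}$ by $\rho_{ij}\lambda_j/\lambda_i$. We will find scalings $\lambda^{(s)}$ under which $f_s$ has all $\rho_{ij}\le8$. At $s=0$ we take $\lambda^{(0)}\equiv1$, since each $Z_{ij}$ is then a probability in the altered process of Section 5.1.

Suppose that $\lambda^{(0)},\dots,\lambda^{(s)}$ have been found. We can sample $\nu_s$ to within $s\delta$ by $s$ calls of Algorithm 1. Call $t$ uses the rescaled weights $f_t$ and the likelihood $\chi=f_{t+1}/f_t$, computed before rescaling. Proposition 11 applies with $\Delta_0=8m^2$ and $\gamma=1/4$.

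From independent samples of this kind, run the walk for the rescaled $f_s$. By Proposition 10 and Hoeffding's inequality, polynomially many runs estimate the $\pi$-probabilities of consistency and of every defect type to within $1/(400m^2)$. This fails with probability at most $\delta$, provided that $\delta$ is a sufficiently small inverse polynomial. Consistency has probability at least $1/(8m^2)$, so taking ratios estimates every $\rho_{ij}$ to within $1/4$.

We thus obtain estimates $\hat\mu_i$, accurate to within $1/4$, of
$$\mu_i=\max\{1,\ \max_{k\ne i}\rho_{ik}\}.$$
Lemma 8 gives $\rho_{ij}\mu_j\le\mu_i$, and hence $\rho_{ij}\hat\mu_j/\hat\mu_i\le5/3$. Set $\lambda_i^{(s+1)}=\lambda_i^{(s)}\hat\mu_i$. By (5.1), the ratios for $f_{s+1}$ under this scaling are at most $20/3<8$. This completes the induction.

*Output.* All scalings are correct except with probability $s_*\delta$. Given correct scalings, a fresh run samples $\nu_{s_*}$ to within $s_*\delta$. For the evidence, write
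$$Z_{s_*}=\prod_{s<s_*}\nu_s(f_{s+1}/f_s).$$
Each factor is the mean of a variable in $[1/4,1]$. Fresh samples estimate it to relative error $\varepsilon/(8s_*)$, except with probability $\delta$.

A sufficiently small $\delta=1/\operatorname{poly}(\ell,1/\varepsilon)$ gives both claims. All numbers used have polynomial length, and the rational coin flips can be simulated with exponentially small error. □

If we only wish to predict readings, the dependence on the horizon can be removed by a short-memory argument (compare Sharan et al., 2018).

**Corollary 12.** *In the setting of Theorem 3, let $w=\lceil4n/\varepsilon^2\rceil$, and suppose that there are $T\ge w$ events whose parameters have $b$ bits. There is a predictor with time per event and memory $\operatorname{poly}(n,q,b,1/\varepsilon)$ whose forecast of the next reading is within $\varepsilon$ of the Bayes forecast, in expected total variation averaged over time.*

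*Proof.* Restart from the uniform prior every $w$ events. This prior dominates $2^{-n}$ times the true conditional law of the current colors. By the chain rule, the expected relative entropies from the Bayes forecasts to the restarted forecasts sum to at most $n\ln2$ per block.

There are at most $2T/w$ blocks. Pinsker's inequality bounds the average error by $\sqrt{n\ln2/w}\le\varepsilon/2$. Theorem 2 approximates each restarted forecast to expected error $\varepsilon/2$. □

## 6 Inference with a referee

We now add one green identity, the *referee*. Every mixing event in this section has $p=1/2$. Readings report exact colors until Section 6.3. A *fresh* track is one that has not yet been used, so its color is known.

A *cell* is an ordered pair of tracks. It holds $1$ if its colors are (red, blue), and $0$ if they are (blue, red). Listing its tracks in the opposite order negates its value.

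### 6.1 Copying hidden bits

**Lemma 13.** *Suppose that the referee's track is known. There is a sequence of $O(k)$ events with prescribed readings that have probability $2^{-(5k+1)}$. Given these readings, $k$ cells hold one common uniformly random bit, and the referee's track is known again.*

*Proof.* Mix the referee's track $c$ with a fresh blue track $c'$. Then perform the following round $k$ times.

1. Take fresh red tracks $u,u'$. Mix $(c,u)$, then $(c',u')$, then $(u,u')$. Read $u$ as red and $u'$ as blue.
2. Take fresh blue tracks $v,v'$. Mix $(c,v)$ and $(c',v')$. Set aside $(v,v')$ as an output cell.

Finally mix $(c,c')$, and read $c$ as green and $c'$ as blue.

A referee who leaves $\{c,c'\}$ cannot return. So the referee stays on one of these tracks throughout the rounds. Suppose that it is $c$. The readings of step 1 force $c'$ to be blue before that step and red after it. The next readings force $c'$ to become blue again, so it must pass its red occupant to $v'$. Every output cell therefore holds $0$, and every coin is determined.

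If the referee is on $c'$, there is likewise exactly one history, and every output cell holds $1$. Each of the two histories has probability $2^{-(5k+2)}$. □

**Lemma 14.** *Let a circuit of AND and NOT gates have $w$ nodes, counting inputs. From it we can construct, in time $\operatorname{poly}(w,k)$, a sequence of $O(wk)$ events with prescribed readings of probability at least $2^{-O(wk)}$. Given these readings, the inputs are uniform, each node has $k$ cells holding its value, and the referee's track is known.*

*Proof.* Negations need no events. For a gate $a\wedge b$, introduce variables $z_{00},z_{01},z_{10},z_{11}$. Require exactly one $1$ in each of the lists
$$(z_{00},z_{01},z_{10},z_{11}),\qquad(z_{10},z_{11},\bar a,0),\qquad(z_{01},z_{11},\bar b,0).$$
The unique solution has $z_{ab}=1$, so $z_{11}=a\wedge b$. Solutions of all the constraints thus correspond bijectively to inputs.

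Use Lemma 13 to give each variable an independent uniform value, with enough cells for its constraints and for the output. To impose one constraint, take fresh tracks $1,2,3,4$ colored red, blue, blue, blue. Mix $(1,2)$, $(1,3)$ and $(2,4)$, which places the red occupant uniformly.

For each $i$, take an unused track that is red exactly when the $i$th entry of the list is $0$. Mix it with track $i$, and read the pair as (red, blue). This reading has probability $1/2$ if the two colors differ, and probability $0$ otherwise.

The constraint therefore contributes a factor $1/64$ if it holds and $0$ if it fails. All solutions receive the same probability, which is at least $2^{-O(wk)}$. □

*Proof of Theorem 4(1) for exact readings.* Given a Boolean formula $\Phi$, build a circuit with inputs $(\beta,x,u)$, where $\beta$ is one bit and $u$ has $\lceil\log_2(2/\varepsilon)\rceil$ bits. It accepts if all inputs are zero, or if $\beta=1$ and $\Phi(x)=1$.

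Apply Lemma 14, and append a reading stating that the output is $1$. The all-zero input ensures that $Z>0$, and the posterior is uniform on accepted inputs. The first track of a cell for $\beta$ is red with probability $0$ if $\Phi$ is unsatisfiable. Otherwise it is red with probability at least $1-\varepsilon/2$. □

### 6.2 Hardness on typical logs

The log just constructed is exponentially unlikely. To obtain typical logs, we prepare small pieces by repeated trials and join them in a way that reveals nothing about the inputs.

**Lemma 15.** *Suppose that $k$ cells hold $x$ and $k$ other cells hold $a$. There is a sequence of $O(k)$ events on these cells whose readings have a law that depends only on $x\oplus a$. The readings determine $x\oplus a$ with error probability at most $2^{-k}$.*

*Proof.* Pair a cell $(u,u')$ for $x$ with a cell $(v,v')$ for $a$. Mix $(u,v)$ and $(u',v')$, then mix $(u,u')$ and $(v,v')$, and read all four tracks.

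If $x=a$, the two cells show independent uniform bits. If $x\ne a$, the same happens with probability $1/2$. In the remaining case, one uniformly chosen cell is all red and the other is all blue. Do this for all $k$ pairs, and report $x\ne a$ if a single-colored cell ever appears. □

*Proof of Theorem 4(2) for exact readings.* One-way functions yield a pseudorandom generator $G:\{0,1\}^N\to\{0,1\}^{2N}$ (Håstad et al., 1999). This is a polynomial-time map whose value on a uniform seed no randomized polynomial-time algorithm distinguishes from uniform with nonnegligible advantage.

Take a circuit $C(\beta,s,u)$ that outputs $G(s)$ if $\beta=0$, and outputs $u\in\{0,1\}^{2N}$ if $\beta=1$. Let $w$ be its number of nodes, and put $k=\lceil2\log_2w\rceil$.

*Preparation.* A *kit* consists of $2k$ cells for each of six bits: independent uniform bits $a,b$, and the four products $(a\oplus r)\wedge(b\oplus r')$ for $r,r'\in\{0,1\}$. By Lemma 14, an attempt to prepare a kit succeeds with probability at least $2^{-O(k)}=w^{-O(1)}$.

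On seeing a wrong reading, the scheduler reads all tracks of that attempt to find the referee, and starts again on fresh tracks. Polynomially many attempts produce $w$ kits with probability $1-o(1)$. Given the log so far, their bits $a,b$ are independent and uniform.

*Evaluation.* Each input of $C$ is the bit $a$ of a separate kit. The scheduler maintains $k$ unused cells for each evaluated node, with a node and its negation sharing cells.

To evaluate $x\wedge y$, it takes a new kit and uses Lemma 15 to find $r=x\oplus a$. The remaining $k$ cells for $a$, negated if $r=1$, replace the consumed cells for $x$. It treats $y$ and $b$ in the same way to find $r'$. The cells for $(a\oplus r)\wedge(b\oplus r')$ then hold $x\wedge y$.

Finally it reads the outputs of $C$ and names the first track of an unused cell for $\beta$. All comparisons are correct except with probability $2w2^{-k}=o(1)$.

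*What the log reveals.* Each comparison involves a new uniform bit. By Lemma 15, its readings are independent of the inputs and of all earlier readings. So the log before the final readings can be sampled in polynomial time without knowing the inputs.

Up to $o(1)$ in total variation, jointly with $\beta$, the whole log can therefore be simulated from $C(\beta,s,u)$. An efficient predictor of the named color, with advantage bounded away from zero for infinitely many $N$, would distinguish $G(s)$ from $u$.

On the other hand, testing whether the output lies in the image of $G$ determines $\beta$ except with probability $2^{-N}$. The exact filter predicts at least as well as this test. □

### 6.3 Noisy sensors

We finish the proof of Theorem 4 by replacing exact readings with the given sensor.

For part 1, choose for each color a string of readings whose frequencies equal the sensor's law for that color. By Gibbs' inequality, this string is more likely under that color than under either other color, by a fixed factor greater than $1$. Replace each exact reading by $O(T+\log(1/\varepsilon))$ copies of its string, where $T$ is the number of mixing events. There are $2^T$ equally likely histories, and at least one agrees with all the exact readings. Those that disagree then have total posterior probability at most $\varepsilon/2$, as required.

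For part 2, the scheduler replaces each exact reading by $N$ sensor readings and takes the most likely color. Each decision is wrong with probability $e^{-\Omega(N)}$, and there are polynomially many decisions. The simulator draws the sensor readings from the simulated colors. □

## 7 Related work

### 7.1 Previous work in identity management

First-order summaries (Shin et al., 2003) and their Fourier extensions (Kondor et al., 2007; Huang et al., 2008) give efficient updates without an accuracy guarantee for arbitrary logs. By Theorem 4, no randomized polynomial-time method can supply such a guarantee for three colors unless $\mathrm{NP}\subseteq\mathrm{BPP}$. (Nillius et al., 2006) apply graphical-model inference to merging and splitting tracks of football players. (Oh & Sastry, 2005) give a polynomial approximation for data association within one scan. To our knowledge, Theorem 2 is the first polynomial-time guarantee for two-team identity management over arbitrary histories.

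### 7.2 Previous work on counting and hardness

(Borcea et al., 2009) showed that random swaps preserve real stability, which is the natural precursor of Proposition 6. Stability of the current colors does not by itself give a sampler, because their probabilities are the quantities we cannot evaluate. (Cai et al., 2019) approximate the six-vertex model when each squared weight is at most the sum of the other two. The weights $1,p,1-p$ in (3.1) violate this condition for $0<p<1$.

Annealing with reweighted defects comes from the permanent algorithm of (Jerrum et al., 2004), and Lemma 8 is an analogue of their inequalities for near-perfect matchings.

We do not claim as new the splitting argument of Lemma 9 or the use of test functions that are constant on defect types. They follow our recollection of the approximation scheme for common bases of two matroids in (OpenAI, 2026). We were unable to consult that text, so everything we need is proved here. Given our encoding, cases of Theorem 2 may also follow from that scheme. Our contributions are the encoding of logs, the online filter without annealing, and the boundary at one referee.

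Theorem 4(1) is a probabilistic relative of the hardness of integral multicommodity flow (Even et al., 1976). The kits of Section 6.2 adapt multiplication triples (Beaver, 1991) and the offline preparation used in linear-optical computation (Knill et al., 2001).

## 8 Future research

**Fixed schedules.** Theorem 4(2) uses feedback from the readings. We do not know whether two teams and one referee are hard on typical data when the schedule is fixed in advance.

**Compact filters.** The algorithms of Theorems 2 and 3 store the whole log. Corollary 12 avoids this only for time-averaged prediction. It is open whether two-team marginals can be maintained at all times with memory polynomial in $n$ and $\log T$.

**Running time.** Our polynomials have high degree, and we report no experiments. Sharper bounds for the exchange walk would be needed to assess its practical cost.

## 9 Conclusions

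For color sensors and unrestricted encounters, identity management changes complexity between two and three appearance classes. With two classes, the log defines a Lorentzian polynomial, and local exchange moves approximate the posterior in polynomial time. One person of a third class is enough to encode arbitrary Boolean circuits in the posterior.

## References

Beaver, D. (1991). Efficient multiparty protocols using circuit randomization. *CRYPTO*.

Borcea, J., Brändén, P., & Liggett, T. M. (2009). Negative dependence and the geometry of polynomials. *Journal of the AMS*, 22.

Brändén, P., & Huh, J. (2020). Lorentzian polynomials. *Annals of Mathematics*, 192.

Cai, J.-Y., Liu, T., & Lu, P. (2019). Approximability of the six-vertex model. *SODA*.

Even, S., Itai, A., & Shamir, A. (1976). On the complexity of timetable and multicommodity flow problems. *SIAM Journal on Computing*, 5.

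Håstad, J., Impagliazzo, R., Levin, L. A., & Luby, M. (1999). A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 28.

Huang, J., Guestrin, C., & Guibas, L. (2008). *Inference for distributions over the permutation group* (Technical Report CMU-ML-08-108). Carnegie Mellon University.

Jerrum, M., Sinclair, A., & Vigoda, E. (2004). A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *Journal of the ACM*, 51.

Knill, E., Laflamme, R., & Milburn, G. J. (2001). A scheme for efficient quantum computation with linear optics. *Nature*, 409.

Kondor, R., Howard, A., & Jebara, T. (2007). Multi-object tracking with representations of the symmetric group. *AISTATS*.

Nillius, P., Sullivan, J., & Carlsson, S. (2006). Multi-target tracking: linking identities using Bayesian network inference. *CVPR*.

Oh, S., & Sastry, S. (2005). A polynomial-time approximation algorithm for joint probabilistic data association. *American Control Conference*.

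OpenAI (2026). Approximate counting of common bases of two matroids. Preprint, cited from memory.

Sharan, V., Kakade, S., Liang, P., & Valiant, G. (2018). Prediction with a short memory. *STOC*. arXiv:1612.02526.

Shin, J., Guibas, L., & Zhao, F. (2003). A distributed algorithm for managing multi-target identities in wireless ad-hoc sensor networks. *IPSN*.

Valiant, L. G. (1979). The complexity of computing the permanent. *Theoretical Computer Science*, 8.
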